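\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Random coordinate iterations for nonexpansive maps]{Random coordinate iterations for nonexpansive maps: Tight rates and exponential lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Krasnoselskii--Mann iteration for a map that is nonexpansive in the maximum norm, when each step updates one randomly chosen coordinate or block, with exact evaluations. Synchronous and cyclic updates give a residual $O(s^{-1/2})$ after $s$ sweeps. We prove that for random coordinates the optimal rate is $s^{-1/4}$, up to logarithmic factors in $s$ and in the dimension. The lower bound holds for every nonincreasing choice of one stepsize per sweep. For random blocks the loss can be exponential: with two blocks in $\RR^d$ and stepsize $\frac12$, the residual may stay above $d^{-1/2}$ during $\exp(d^{c})$ steps. The transition between polynomial and exponential time for reaching accuracy $\epsilon$ occurs at stepsize $\epsilon^{2+o(1)}$.
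\end{abstract}

\maketitle

\section{Introduction}

Let $T:\RR^d\to\RR^d$ be nonexpansive for the maximum norm $\|\cdot\|$, with $\fix(T)\neq\emptyset$. Split the coordinates into $m\geq2$ blocks and let $P_i$ be the coordinate projection on the $i$-th block. This paper is about the speed of the random block Krasnoselskii--Mann iteration
\begin{equation}\label{rkm}\tag{\textsc{rkm}}
(\forall\,n\geq1)\qquad x_n=x_{n-1}+\alpha_nP_{i_n}(Tx_{n-1}-x_{n-1}),
\end{equation}
where $\alpha_n\in(0,1]$ and the $i_n$'s are independent and uniform in $\{1,\dots,m\}$. A \emph{sweep} consists of $m$ steps. The case $m=d$ is the random coordinate iteration.

This is a basic model of asynchronous computation, where the order of the updates is not under the user's control. It describes asynchronous value iteration for undiscounted control problems and games. It is also what remains of asynchronous $Q$-learning \cite{abb,tsi}, with uniformly sampled state-action pairs, when transitions are replaced by exact expectations.

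The iteration is a special case of the stochastic Krasnoselskii--Mann scheme of Bravo and Cominetti \cite{bc}, and its noise looks harmless. It is proportional to the residual, and every single step is a nonexpansive map that fixes $\fix(T)$. One would therefore expect the rate $O(s^{-1/2})$ after $s$ sweeps, which holds for synchronous updates \cite{bb,csv}, for cyclic updates, and for random updates of Euclidean nonexpansive maps. We show that this is false, and we find the correct rate.

\subsection{Our contribution}
The statements below are for $\dist(x_0,\fix(T))\leq1$.

\vspace{1ex}
\noindent{\bf\em Error bounds:}
\begin{itemize}
\item For every block structure and constant stepsize $\alpha$, the expected residual after $s$ sweeps is $O\big((\alpha s)^{-1/2}+\sqrt{\alpha\ln(ds)}\big)$ (Theorem~\ref{thm:upper}). A tuned constant stepsize, or the stepsize $1/\sqrt{k+1}$ in the $k$-th sweep, gives the rate $s^{-1/4}$ up to logarithms.
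\end{itemize}

\vspace{1ex}
\noindent{\bf\em Lower bounds:}
\begin{itemize}\setlength\itemsep{0.4em}
\item For single coordinates the exponent $\frac14$ is optimal. For any nonincreasing stepsizes, constant within sweeps, some map in dimension polynomial in $s$ has expected residual at least $s^{-1/4}(\ln s)^{-8}$ (Theorem~\ref{thm:single}).
\item For two blocks the term $\sqrt\alpha$ is a true noise floor, up to logarithms (Theorem~\ref{thm:block}). Thus no fixed stepsize reaches accuracy $\epsilon$ in time polynomial in $d$ and $1/\epsilon$, although the iterates converge almost surely. Corollary~\ref{cor:threshold} locates the transition at $\alpha=\epsilon^{2+o(1)}$.
\end{itemize}

\vspace{1ex}
The lower bounds are the main results. They rest on one mechanism. Averaging damps oscillations because it blurs the time at which information was acquired. The fluctuations of a random schedule provide timers, and a nonexpansive map can use these timers to undo the blurring.

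\subsection{Some notation}
We write $r_n=Tx_n-x_n$ and $R=\dist(x_0,\fix(T))$. The letters $c,C,c_0$ denote positive absolute constants; $c$ and $C$ may change from line to line. For a small $\eta>0$, specified in each section, let
\[
D(y)=1-e^{-\eta y},\qquad D_\ell(y)=D(\ell)+D'(\ell)(y-\ell)\qquad(y,\ell\in\RR).
\]
The function $D$ is increasing and concave, so it turns pseudometrics into pseudometrics. Also
\begin{equation}\label{tangent}
0\leq D_\ell(y)-D(y)\leq \eta\,D'(\ell)\,(y-\ell)^2,
\end{equation}
where the second inequality requires $\eta|y-\ell|\leq1$. We call $(Tx)_j$ the \emph{target} of the coordinate $j$.

\subsection{Related work}
Baillon and Bruck \cite{bb} proved the deterministic rate for constant stepsizes, and Cominetti, Soto and Vaisman \cite{csv} for general ones. Bravo, Cominetti and Pavez-Sign\'e \cite{bcp} extended it to inexact iterations. Bravo and Cominetti \cite{bc} combined that extension with an averaging of the noise, and obtained the rate $n^{-1/6}$ in arbitrary norms for martingale noise of bounded variance. Blaser and Zhang \cite{bz} treated Markovian noise. Applied to \eqref{rkm}, these results give rates no faster than $s^{-1/6}$, with constants that grow polynomially in $m$. Our upper bound uses the reduction of \cite{bc}; the additional step is a bootstrap on the size of the noise.

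For the maximum norm, convergence of asynchronous iterations is classical \cite{tbt,abb}. In Hilbert spaces, random block iterations were analyzed by Combettes and Pesquet \cite{cp} and by Peng, Xu, Yan and Yin \cite{arock}. Recent last-iterate bounds in that setting are in \cite{ccp,tcs}. In particular, Tamizholi, Chandak and Singh \cite{tcs} show that noise proportional to the residual does not worsen the Euclidean rate. Our results show that it does in the maximum norm. They also reverse the comparison known for convex quadratics, where cyclic order can be much slower than random order \cite{sy}.

The oracle lower bounds of \cite{bcon,dgm} concern noisy evaluations of $T$. Here evaluations are exact and the fixed-point problem itself is easy; the difficulty comes from the order of the updates alone. We know of no earlier lower bound for \eqref{rkm} beyond the deterministic one. As in the tight deterministic examples of \cite{bc18}, we prescribe the iterates first and then obtain $T$ by Lipschitz extension. We use McShane's formula \cite{mcs} for this purpose.

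\subsection{Structure of the paper}
Section \S\ref{sec:upper} proves the error bounds. Sections \S\ref{sec:single} and \S\ref{sec:block} prove the lower bounds for single coordinates and for two blocks. They are independent, and each has its own notation. Section \S\ref{sec:comments} comments on the Euclidean case and on games. The probabilistic estimates are in Appendices \ref{app:single} and \ref{app:block}.

\section{Almost sure convergence and error bounds}\label{sec:upper}

We use the following pathwise estimate from \cite[\S2]{bc}, which is based on \cite{bcp}.

\begin{theorem}\label{thm:bc}
Let $T$ be nonexpansive with $\|Tx-x_0\|\leq\kappa$ for all $x$. Given $\lambda_n\in(0,1)$ and $U_n\in\RR^d$, let $\overline U_0=0$ and
\[
x_n=(1-\lambda_n)x_{n-1}+\lambda_n(Tx_{n-1}+U_n),\qquad
\overline U_n=(1-\lambda_n)\overline U_{n-1}+\lambda_nU_n .
\]
Then, with $\tau_n=\sum_{j\leq n}\lambda_j(1-\lambda_j)$ and $\sigma(y)=\min\{1,1/\sqrt{\pi y}\}$,
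\[
\|x_n-Tx_n\|\leq\kappa\,\sigma(\tau_n)+2\sum_{j=2}^n\lambda_j\,\sigma(\tau_n-\tau_j)\|\overline U_{j-1}\|+4\|\overline U_n\|.
\]
\end{theorem}

Every step of \eqref{rkm} is nonexpansive and fixes $\fix(T)$. Hence the iterates stay in the cube of radius $R$ around a nearest fixed point $x^*$, and $\|r_n\|\leq2R$. Composing $T$ with the coordinatewise projection on this cube does not change the iterates, so we may take $\kappa=2R$. The next elementary fact serves as a benchmark.

\begin{proposition}\label{prop:cyclic}
Let $\alpha_n\equiv\alpha\in(0,1)$. If the blocks are updated cyclically, the residual after $s$ sweeps is at most $4R/\sqrt{\pi\alpha(1-\alpha)s}$. If they are updated at random, $x_n$ converges almost surely to a point of $\fix(T)$.
\end{proposition}

\begin{proof}
A cyclic sweep has the form $x^+=(1-\alpha)x+\alpha\widetilde Tx$, where each block of $\widetilde Tx$ is the value of $T$ at the partially updated vector. The map $\widetilde T$ is nonexpansive with values in the cube, and $\|Tx-\widetilde Tx\|\leq\|x^+-x\|\leq\|\widetilde Tx-x\|$. Theorem~\ref{thm:bc} for $\widetilde T$ with $U_n=0$ gives the first claim. A random schedule contains arbitrarily long cyclic stretches, so $\liminf\|r_n\|=0$ and some cluster point is fixed. The distance to that point is nonincreasing, hence tends to $0$.
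\end{proof}

\begin{theorem}\label{thm:upper}
Let $t_n=\frac1m\sum_{j\leq n}\alpha_j$, $0\leq k<N$, and $\alpha=\max_{k<j\leq N}\alpha_j$. For $p\in(0,1)$, with probability at least $1-p$,
\[
\|x_N-Tx_N\|\leq CR\left(\frac1{\sqrt{t_N-t_k}}+\sqrt{\alpha\ln(2dN/p)}\right).
\]
The same bound with $p=1/N$ holds for $\EE\|x_N-Tx_N\|$.
\end{theorem}

\begin{proof}
The iteration has the form in Theorem~\ref{thm:bc}, with $\lambda_n=\alpha_n/m\leq\frac12$ and the martingale differences $U_n=(mP_{i_n}-I)r_{n-1}$. Put $\zeta=\sqrt{\alpha\ln(2dN/p)}$. Suppose first that $k=0$ and $\zeta\sqrt{1+t_N}\leq c_1$, for a small absolute constant $c_1$.

Let $b_n=AR/\sqrt{1+t_n}$ with $A\geq2$, and let $n^*$ be the first $n$ with $\|r_n\|>b_n$. Replace $U_j$ by $0$ for $j>n^*$. For $j\leq n$ we have $b_{j-1}^2\leq2e^{t_n-t_j}b_n^2$ and $\prod_{j<i\leq n}(1-\lambda_i)\leq e^{-(t_n-t_j)}$. Thus each coordinate of $\overline U_n$ is a sum of martingale differences bounded by $2\alpha b_n$, whose conditional variances add up to at most
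\[
2\alpha b_n^2\sum_{j\leq n}\lambda_je^{-(t_n-t_j)}\leq4\alpha b_n^2 .
\]
By Freedman's inequality \cite{fre}, with probability at least $1-p$ we have $\|\overline U_n\|\leq C\zeta b_n$ for all $n\leq N$. Moreover $\tau_n-\tau_j\geq(t_n-t_j)/2$, so that
\[
\sum_{j\leq n}\frac{\lambda_j\,\sigma(\tau_n-\tau_j)}{\sqrt{1+t_{j-1}}}\leq C\int_0^{t_n}\frac{dy}{\sqrt{y(t_n-y)}}=C\pi .
\]
For $n\leq\min(n^*,N)$, Theorem~\ref{thm:bc} now gives $\|r_n\|\leq C_1R/\sqrt{1+t_n}+C_1\zeta AR$, with $C_1\geq1$ absolute. Taking $A=2C_1$ and $c_1=1/(2C_1)$, this is at most $b_n$. Hence $n^*>N$.

In general, the theorem is trivial if $\zeta>c_1/2$. Otherwise let $k'\geq k$ be the first index with $\zeta\sqrt{1+t_N-t_{k'}}\leq c_1$, and apply the above from $x_{k'}$, which lies within $R$ of $x^*$. Either $k'=k$, or $1+t_N-t_{k'}\geq c/\zeta^2$. Both cases give the claim. The bound in expectation follows from $\|r_N\|\leq2R$.
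\end{proof}

With stepsize $(k+1)^{-a}$ in the $k$-th sweep, $0<a<1$, we apply the theorem to the second half of the run and get the rate $s^{-\min(a,1-a)/2}\sqrt{\ln(ds)}$. The best choice is $a=\frac12$. The first term of the bound is sharp, by a standard example.

\begin{example}\label{ex:shift}\rm
Let $Tx=(1,x_1,\dots,x_{d-1})$ on $[0,1]^d$, extended to $\RR^d$ by projection, and let $x_0=0$. Since $T$ is affine on the cube, the $j$-th coordinate of $\EE r_N$ is $\PP(B=j-1)$, where $B$ is a sum of independent Bernoulli variables with parameters $\alpha_n/m$, $n\leq N$. Chebyshev's inequality gives $\EE\|r_N\|\geq c/\sqrt{1+t_N}$ whenever $d\geq t_N+2\sqrt{t_N}+1$.
\end{example}

\section{The case of single coordinates}\label{sec:single}

\begin{theorem}\label{thm:single}
There is a constant $C$ with the following property. Let $s\geq C$ and $d\geq s^C$ be integers, and let $1\geq a_1\geq\dots\geq a_s>0$. Then there exist a nonexpansive map $T:\RR^d\to[0,1]^d$ and $x_0\in[0,1]^d$ such that \eqref{rkm}, with $m=d$ and stepsize $a_k$ in the $k$-th sweep, satisfies
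\[
\EE\|x_{sd}-Tx_{sd}\|\geq s^{-1/4}(\ln s)^{-8}.
\]
\end{theorem}

The plan is as follows. We first drive the iteration by an external input that encodes the time. We show that states at times $t$ and $t'$ are then at distance almost $D(|t-t'|)$, even when they come from different runs. Consequently the input can be recovered from the state by a nonexpansive map, and the system can drive itself. Plain averaging would lose about $\eta^2$ in this distance. Timers reduce the loss to about $\eta^4/\alpha$ per unit of time, that is, $\eta^4$ per sweep.

Throughout this section $s$ is large, and
\[
H=\ln^2s,\qquad\eta=s^{-1/4}(\ln s)^{-7},\qquad\delta=\eta^4,\qquad\Theta=a_1+\dots+a_s .
\]
If $\Theta\leq\eta^{-2}$, Example~\ref{ex:shift} proves the theorem. So we assume $\Theta>\eta^{-2}$. We build a map with values in $[-2,2]^d$ and rescale at the end.

\subsection{Continuous time}
Cut $[0,\Theta)$ into consecutive left-closed intervals of lengths $a_1,\dots,a_s$, and let $\alpha(t)=a_k$ on the $k$-th one. Put $\alpha(t)=a_1$ for $t<0$ and $\alpha(t)=a_s$ for $t\geq\Theta$. The coordinates have independent Poisson clocks of rate $1/\alpha(t)$. When its clock rings, a coordinate moves a fraction $\alpha(t)$ of the way to its target. We work on $I=[0,\Theta+a_s]$, where $\int_Idt/\alpha(t)=s+1$, after a warm-up on $[-H^2,0]$.

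We partition $I$ into $O(\ln s)$ left-closed \emph{pieces}. The set where $\alpha<1/s$ has length at most $2$ and is one \emph{irregular} piece. Cut the rest wherever $\lfloor\log_2\alpha(t)\rfloor$ changes. In each resulting interval, the first $H^2$ units of time (or all of it, if shorter) form an irregular piece, and the remainder is a \emph{regular} piece. For $t$ in a regular piece, $\alpha(\cdot)$ varies by at most a factor $2$ on $[t-H^2,t]$. Define a function, constant on pieces, by
\[
\eps(t)=\begin{cases}\eta^4H^{12}/\min\{\alpha(\tau):\tau\text{ in the piece of }t\}&\text{on regular pieces,}\\ \eta^2H^3&\text{on irregular pieces.}\end{cases}
\]
Since $\eta^4H^{12}s=(\ln s)^{-4}$, we have
\begin{equation}\label{budget}
\sum_{\text{pieces}}\eps\cdot(1+\text{length})=o(1),\qquad\text{and also}\qquad\eps\geq H\delta .
\end{equation}
Let $\mathcal T\subset I$ be a grid of mesh at most $\delta$, with $O(s/\delta)$ points, that contains the left endpoints of the pieces.

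\subsection{The driven system}
The targets depend on the state and on an input $\kappa\in\ell_\infty(\RR)$. The \emph{ideal input} at time $t$ is $\kappa_\tau(t)=D(|t-\tau|)$, $\tau\in\RR$.

A \emph{pool} is a set of $M$ coordinates with a common target, and its \emph{value} is their mean. The other coordinates are called \emph{single}. Targets depend on the state only through the pool values and the single coordinates.

Fix a pair $\theta=(t,t')$ in $\mathcal T$ with $\ell=t-t'>0$. With $\bar t=(t+t')/2$, set
\[
f(\tau)=\tfrac12\operatorname{sgn}(\tau-\bar t)\,D(2|\tau-\bar t|),\qquad p=D'(\ell)\leq\eta,\qquad\beta=p\eta H^5+H\delta .
\]
Concavity of $D$ gives $|f(\tau)-f(\tau')|\leq D(|\tau-\tau'|)$. Hence $\hat f(\kappa)=\inf_\tau\{f(\tau)+\kappa_\tau\}$ equals $f(\tau_0)$ at the ideal input $\kappa(\tau_0)$. Note that $f(t)-f(t')=D(\ell)$ and $f'(t)=f'(t')=p$.

For each $\theta$ and each $i\leq J=\lceil\delta^{-3}\rceil$ we introduce a single coordinate $X_i$ and two pools $F_i,S_i$. With $\nu=1/H$, their targets are
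\begin{align*}
X_i:&\quad(1-\nu)X_i+\nu\hat f+p,\\
F_i:&\quad(1-\nu)F_i+\nu\min(\hat f,X_i)+p,\\
S_i:&\quad(1-\nu)S_i+\nu\max(\hat f,X_i)+p.
\end{align*}
The pool $F_i$ runs fast when it recovers from a lag of $X_i$, and $S_i$ runs slow when it gives up a lead. These are the timers.

Let $\mathcal U$ be a grid of $[0,H^2]$ of mesh at most $\delta$, containing both endpoints. For each $\theta$, each $i,j\leq J$ and each $\bar u,\bar v\in\mathcal U$, we introduce a pool $Y$ with target
\begin{equation}\label{hold}
y=\inf_{0\leq q\leq H}\Big\{-pq+\max\big[\kappa_{t'-q},\;F_i-F^*(q),\;S_j-S^*(q)\big]\Big\},
\end{equation}
where
\[
F^*(q)=f(t')-pq-p\bar ue^{\nu q}+2\beta,\qquad S^*(q)=f(t')-pq+p\bar ve^{\nu q}+2\beta .
\]
One last pool $g$ has target $(1-\eta)g+\eta\kappa_\Theta$.

All targets are then clipped to $[-2,2]$. They are nonexpansive jointly in the state and the input. The number of pools and single coordinates is at most $s^{C_1}$, with $C_1$ independent of $M$. We take $M$ to be a sufficiently large power of $s$, and fill up to dimension $d$ with coordinates of target $0$.

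A \emph{run} is the trajectory with ideal input started from $0$ at time $-H^2$. In a run, the coordinates of $X_i,F_i,S_i$ stay in $[-\frac12,\frac12+2pH]$ and those of $g$ in $[0,1]$. So clipping affects only the pools $Y$.

\subsection{Good runs}
Fix $\theta$ and $t_*\in\{t,t'\}$, and let $N_i$ be the clock of $X_i$. On $[t_*-H^2,t_*]$ define processes started from $0$ by
\begin{equation}\label{ideal}
dW_i=-d\tau+\alpha(\tau)(1-\nu W_i)\,dN_i,\qquad\dot u_i=\nu(W_i^--u_i),\qquad\dot v_i=\nu(W_i^+-v_i),
\end{equation}
where $W_i^\pm=\max(\pm W_i,0)$. We have $-H^2\leq W_i\leq H$, so $u_i,v_i\in[0,H^2]$. Also
\begin{equation}\label{back}
u_i(t_*-q)\leq e^{\nu q}u_i(t_*),\qquad v_i(t_*-q)\leq e^{\nu q}v_i(t_*)\qquad(0\leq q\leq H).
\end{equation}
Call $i$ \emph{$u$-free} at $t_*$ if the first inequality is an equality for all $q\in[0,H]$ and $u_i(t_*)\geq e^{-3}\sqrt{\alpha(t_*)H}$. Define \emph{$v$-free} likewise.

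A run is \emph{good} if the following hold for all $\theta$ and $t_*$.
\begin{itemize}\setlength\itemsep{0.3em}
\item[(A1)] For each pool $Z$, with target $y_Z$, we have $\big|Z(\tau)-\int_{-H^2}^\tau(y_Z-Z)\big|\leq\delta$ for $-H^2\leq\tau\leq\Theta+a_s$.
\item[(A2)] For all $i$ and $q\in[0,H]$, at time $t_*-q$ we have
\[
|F_i-f(t_*)+pq+pu_i|\leq\beta,\qquad|S_i-f(t_*)+pq-pv_i|\leq\beta .
\]
\item[(A3)] $\big|\frac1J\sum_i(u_i(t_*)-v_i(t_*))\big|\leq\delta$.
\item[(A4)] If $t_*$ lies in a regular piece, at least $c_0J$ indices are $u$-free and at least $c_0J$ are $v$-free.
\end{itemize}
Integrating by parts, (A1) gives for $\tau_0\leq\tau$
\begin{equation}\label{filter}
\Big|Z(\tau)-e^{-(\tau-\tau_0)}Z(\tau_0)-\int_{\tau_0}^\tau e^{-(\tau-\sigma)}y_Z(\sigma)\,d\sigma\Big|\leq2\delta .
\end{equation}

\begin{lemma}\label{lem:goodrun}
For a suitable $c_0>0$, a run is good with probability $1-o(1)$.
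\end{lemma}

The proof is in Appendix~\ref{app:single}. The next lemma is the heart of the construction. It is deterministic and applies to \emph{any} two good runs. We write $\Pi x$ for the vector of pool values.

\begin{lemma}\label{lem:sep}
If $x,x'$ are good runs and $t,t'\in\mathcal T$, then
\[
\|\Pi x(t)-\Pi x'(t')\|\geq D(|t-t'|)-\eps(t)-\eps(t').
\]
\end{lemma}

\begin{proof}
Assume $t>t'$ and use the pools attached to $\theta=(t,t')$. Write $u_i,v_i$ for the values at $t$ in the first run, and $u_i',v_i'$ for those at $t'$ in the second.

\smallskip
\noindent\underline{\em Choice of the timers}.
Suppose first that $t$ and $t'$ both lie in regular pieces. If $p(u_i-u_i')\leq-2\beta$ for some $i$, then (A2) shows that the two values of $F_i$ differ by at least $D(\ell)$, and we are done. The same holds with $S_i$ if $p(v_i'-v_i)\leq-2\beta$. So we may assume that all the numbers
\[
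p(u_i-u_i')+2\beta,\qquad p(v_i'-v_i)+2\beta
\]
are positive. By (A3), the averages of these two families add up to at most $5\beta$. By (A4) there are an index $i$ that is $u$-free in the second run, and an index $j$ that is $v$-free in the first, with
\begin{equation}\label{close}
pu_i\leq pu_i'+C\beta,\qquad pv_j'\leq pv_j+C\beta .
\end{equation}
Choose $\bar u,\bar v\in\mathcal U$ within $\delta$ of $u_i',v_j'$. If $t$ or $t'$ lies in an irregular piece, take instead any $i,j$, with $\bar u=0$ and $\bar v=H^2$. Let $Y$ be the corresponding pool.

\smallskip
\noindent\underline{\em The second run}.
Let $q\in[0,H]$. At time $t'-q$ we have $\kappa_{t'-q}=0$, $F_i\leq F^*(q)$ and $S_j\leq S^*(q)$. In the regular case this follows from (A2), the freeness of $i$, and \eqref{back} for $j$. In the irregular case it follows from (A2) and $u_i,v_j\in[0,H^2]$. Therefore
\begin{equation}\label{low}
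y\leq-pq\qquad\text{at time }t'-q.
\end{equation}

\smallskip
\noindent\underline{\em The first run}.
Consider the time $t-q_1$ with $q_1\in[0,H]$. Take any $q\in[0,H]$ in \eqref{hold} and put $h=q-q_1$. By \eqref{tangent},
\begin{equation}\label{curv}
\kappa_{t'-q}=D(|\ell+h|)\geq D(\ell)+ph-p\eta h^2 .
\end{equation}
In the irregular case the error $p\eta h^2$ is at most $\eta^2H^2$. In the regular case, (A2), \eqref{back}, \eqref{close} and the freeness of $j$ give
\begin{align*}
F_i-F^*(q)&\geq D(\ell)+ph+pu_i'\,(e^{\nu q}-e^{\nu q_1})-C\beta,\\
S_j-S^*(q)&\geq D(\ell)+ph+pv_j\,(e^{\nu q_1}-e^{\nu q})-C\beta .
\end{align*}
Both $u_i'$ and $v_j$ are at least $e^{-3}\sqrt{\alpha(t)H}$. So the larger of the two left-hand sides is at least
\[
D(\ell)+ph+e^{-3}p\,|h|\sqrt{\alpha(t)/H}-C\beta .
\]
This is at least $D(\ell)+ph$ unless $p|h|\leq C\beta\sqrt{H/\alpha(t)}$. In the latter case we use \eqref{curv}, and we claim that
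\[
p\eta h^2\leq C\eta^4H^{11}/\alpha(t).
\]
Indeed, if $p\eta H^5\geq H\delta$ then $h^2\leq C\eta^2H^{11}/\alpha(t)$. Otherwise $\beta\leq2H\delta$ and $p\eta h^2\leq\eta H\cdot p|h|\leq C\eta^5H^{5/2}/\sqrt{\alpha(t)}$. In all cases we obtain
\begin{equation}\label{high}
y\geq D(\ell)-pq_1-\tfrac12\big(\eps(t)+\eps(t')\big)\qquad\text{at time }t-q_1 .
\end{equation}

Clipping preserves \eqref{low} and \eqref{high}. Apply \eqref{filter} to $Y$ on $[t-H,t]$ in the first run and on $[t'-H,t']$ in the second. The terms in $pq$ cancel, and the two values of $Y$ differ by at least $D(\ell)-\frac12(\eps(t)+\eps(t'))-4\delta-Ce^{-H}$. Since $\eps\geq H\delta$, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:single}}
\noindent\underline{\em The map}. Define
\[
\hat\kappa_\tau(x)=\inf\big\{D(|t'-\tau|)+\eps(t')+\|\Pi x-\Pi x'(t')\|\;:\;x'\text{ a good run},\ t'\in\mathcal T\big\}.
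\]
This is a deterministic nonexpansive map from $\RR^d$ to $\ell_\infty(\RR)$. Let $Tx$ be the vector of targets at the state $x$ with input $\hat\kappa(x)$. Then $T$ is nonexpansive with values in $[-2,2]^d$.

Let $x$ be a good run. For $t\in\mathcal T$, Lemma~\ref{lem:sep} and the triangle inequality give $\|\hat\kappa(x(t))-\kappa(t)\|\leq\eps(t)$. Between grid points, pool values move by at most $6\delta$, by (A1). Hence
\begin{equation}\label{decode}
\|\hat\kappa(x(t))-\kappa(t)\|\leq2\eps(t)\qquad(\forall\,t\in I).
\end{equation}
By Lemma~\ref{lem:goodrun} and Fubini's theorem, we can fix the clocks before time $0$ so that the run is good with conditional probability $1-o(1)$. Let $x_0$ be the resulting state at time $0$.

\smallskip
\noindent\underline{\em Coupling}.
The labels of the successive rings after time $0$ are independent and uniform. Let $\tilde x(t)$ be the iteration \eqref{rkm} for $T$ from $x_0$, performed at these rings, with stepsize $a_s$ after step $sd$. By Doob's inequality, with probability $1-o(1)$ the number of rings up to time $t$, divided by $d$, is within $d^{-1/3}$ of $\int_0^t1/\alpha$ for all $t\in I$. On this event the step $sd$ takes place within distance $1$ of $\Theta$. Moreover, $\tilde x$ uses the stepsize $\alpha(t)$ except on a deterministic set $B$ around the ends of the sweeps, with $\int_B1/\alpha\leq Csd^{-1/3}$.

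As $d$ is a large power of $s$, with probability $1-o(1)$ no single coordinate rings in $B$. The set $B$ contributes $o(\delta)$ to the drift of a pool. So the martingale estimate that proves (A1) in Appendix~\ref{app:single} shows that, with probability $1-o(1)$, the pools of $\tilde x$ also satisfy \eqref{filter} on $I$. We work on the intersection of these events with the event that $x$ is good.

\smallskip
\noindent\underline{\em Comparison}.
Consider a piece with left endpoint $t_0$, and write $\eps$ for the value of $\eps(\cdot)$ on it. Suppose that at time $t_0$ the pool values and the single coordinates of $x$ and $\tilde x$ differ by at most $E_0$. Put
\[
E(t)=2\eps+\max\Big\{E_0,\ \sup_{t_0\leq\tau\leq t}\|\Pi x(\tau)-\Pi\tilde x(\tau)\|\Big\}.
\]
By \eqref{decode} the two inputs differ by at most $E(t)$. By induction over the rings, so do the single coordinates, and hence so do all targets. Thus \eqref{filter} gives $\|\Pi x(t)-\Pi\tilde x(t)\|\leq Q(t)+4\delta$, where $\dot Q=E-Q$ and $Q(t_0)=E_0$. Since $E$ is nondecreasing and $E\geq E_0$, the function $Q$ is nondecreasing. Therefore $E\leq Q+3\eps$ and $\dot Q\leq3\eps$, so
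\[
E(t)\leq E_0+3\eps\,(1+t-t_0).
\]
Adding over the pieces and using \eqref{budget}, the pool values and the inputs of the two systems differ by $o(1)$, uniformly on $I$.

\smallskip
\noindent\underline{\em The residual}.
Let $t\in I$ with $|t-\Theta|\leq1$. Then $\kappa_\Theta(t)\leq\eta$, whereas (A1) gives
\[
g(t)\geq\int_{1/\eta}^{2/\eta}\eta e^{-\eta\tau}D(\tau-1)\,d\tau-2\delta\geq\tfrac1{10}.
\]
Hence $g-\hat\kappa_\Theta\geq\frac1{20}$ at the state $\tilde x(t)$. The mean of $\tilde x-T\tilde x$ over the pool $g$ equals $\eta(g-\hat\kappa_\Theta)\geq\eta/20$. So $\|r_{sd}\|\geq\eta/20$ with probability $1-o(1)$. Rescaling to $[0,1]^d$ completes the proof. \qed

\section{The case of two blocks}\label{sec:block}

When many coordinates share the same random schedule, the loss in the previous construction can be made exponentially small.

\begin{theorem}\label{thm:block}
There is a constant $C$ with the following property. Let $\alpha\in(0,1]$, and let $N\geq2$ and $H\geq C\ln(N/\alpha)$ be integers. Then there exist $d\leq\alpha^{-3}H^{39}$, a partition into two blocks, a nonexpansive map $T:\RR^d\to[0,1]^d$ and $x_0\in[0,1]^d$ such that \eqref{rkm} with $\alpha_n\equiv\alpha$ satisfies
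\[
\PP\Big(\|x_n-Tx_n\|\geq\sqrt\alpha\,H^{-19}\ \text{ for all }n\leq N\Big)\geq1-\frac1N .
\]
\end{theorem}

\begin{corollary}\label{cor:threshold}
Consider constant stepsizes and $R\leq1$.
\begin{itemize}
\item[(a)] For $\alpha=\frac12$ and every large $d$, there is an instance with two blocks in $\RR^d$ whose residual stays above $d^{-1/2}$ during $\exp(cd^{1/39})$ steps, with probability at least $\frac12$.
\item[(b)] If $\alpha=c\,\epsilon^2/\ln(2d/\epsilon)$ with $\epsilon\in(0,1)$, every instance has expected residual at most $\epsilon$ after $O(\epsilon^{-4}\ln(2d/\epsilon))$ sweeps.
\item[(c)] Fix $\gamma\in(0,2)$. If $\epsilon$ is small and $\alpha\geq\epsilon^{2-\gamma}$, there is an instance with two blocks and $d\leq\epsilon^{-6}$ whose residual stays above $\epsilon$ during $\exp(c\,\epsilon^{-\gamma/38})$ steps, with probability at least $\frac12$.
\end{itemize}
\end{corollary}

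\begin{proof}
Part (b) follows from Theorem~\ref{thm:upper}. For (a) and (c), use Theorem~\ref{thm:block} with $H=\lfloor(d/8)^{1/39}\rfloor$ and $H=\lfloor\epsilon^{-\gamma/38}\rfloor$ respectively, and $N=\lfloor\alpha e^{H/C}\rfloor$. Coordinates with a constant target may be added to reach a given dimension.
\end{proof}

In the proof of Theorem~\ref{thm:block}, the constant $C$ is large, and hence so is $H$. We write $\xi_n\in\{+1,-1\}$ for the block chosen at step $n$, and set
\[
\mu=H^{-4},\qquad\nu=8\mu,\qquad\gamma=\tfrac14\mu\sqrt\alpha,\qquad\eta=\sqrt\alpha\,H^{-18},\qquad\beta=1-e^{-\alpha\mu}.
\]

\subsection{An exact clock with three timers}
Consider states $z=(a,b,u_1,u_2,u_3)\in\RR^5$, with $b$ in the block $-1$ and the other variables in the block $+1$. Put $v=a-b$ and
\begin{gather*}
\phi(v)=\frac1{\alpha\mu}\ln\big(1+(e^{\alpha\mu}-1)(1+e^{\mu v})\big),\qquad
w(v)=\frac{\sqrt\alpha}{H\beta}\tanh\frac{\mu v}2,\\
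\chi_j(v)=\max\{0,\,1-\dist(w(v),3j+9\ZZ)\}\qquad(j=1,2,3).
\end{gather*}
Start from $z_0=(0,0,2,2,2)$. The two updates, with the old value of $v$ on the right, are
\[
\begin{array}{ll}
\xi_n=+1:&a\leftarrow a+\alpha\phi(-v),\qquad u_j\leftarrow e^{-\alpha\nu\phi(-v)}u_j+\alpha\chi_j(v),\\[0.5ex]
\xi_n=-1:&b\leftarrow b+\alpha\phi(v).
\end{array}
\]
This is \eqref{rkm} for the map $G$ with components
\[
G_a=a+\phi(-v),\qquad G_b=b+\phi(v),\qquad G_{u_j}=\psi(v)u_j+\chi_j(v),
\]
where $\psi(v)=1-(1-e^{-\alpha\nu\phi(-v)})/\alpha$. It commutes with translations along $\mathbf e=(1,1,0,0,0)$. Define
\[
t(z)=\frac1\mu\ln\frac{e^{\mu a}+e^{\mu b}}2,\qquad h_j(z)=a+\frac1\nu\ln u_j .
\]
Either update multiplies $e^{\mu a}+e^{\mu b}$ by $e^{\alpha\mu}$. With $w_n=w(v_n)$, it follows that
\begin{equation}\label{clock}
t(z_n)=\alpha n,\qquad w_n=(1-\beta)w_{n-1}+\frac{\sqrt\alpha}H\,\xi_n .
\end{equation}
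Furthermore, \emph{$h_j$ is unchanged by any step taken from a state with $\chi_j(v)=0$.}

Let $\mathcal L$ be the set of the seven linear forms $b$ and $a\pm\gamma u_j$. Each involves only one block. Define the norm $|z|=\max_{L\in\mathcal L}|L(z)|$ and the set
\[
Z=\{z:\ |v|\leq1/(2\mu),\ \ 1\leq u_j\leq2/\nu\ (j=1,2,3),\ \ t(z)\in\alpha\ZZ\}.
\]
For $|v|\leq1/(2\mu)$, direct differentiation gives
\begin{equation}\label{der}
1\leq\phi\leq3,\qquad\frac\mu2\leq\phi'\leq2\mu,\qquad0\leq\psi\leq1-4\mu,\qquad|\psi'|\leq2\mu\nu .
\end{equation}
Each $\chi_j$ is Lipschitz with constant $1/(H\sqrt\alpha)$. For $z\in Z$,
\begin{equation}\label{spread}
\text{all the numbers }t(z),\,h_j(z),\,L(z),\,L(Gz)\text{ lie in an interval of length }H^5 .
\end{equation}

\begin{lemma}\label{lem:key}
Let $z,z'\in Z$ and $\ell\in\alpha\ZZ$, and suppose that $|h_j(z)-h_j(z')-\ell|\leq\frac58\alpha$ for some $j$. Then, for all $L\in\mathcal L$,
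\[
D_\ell\big(L(Gz)-L(Gz')\big)\leq D(|z-z'|).
\]
\end{lemma}

\begin{proof}
Let $\Delta$ denote the value at $z$ minus the value at $z'$, and put $o=\gamma\max_i|\Delta u_i|$. Let $M$ and $M-S$ be the largest and the smallest of the three numbers $\Delta b$, $\Delta a+o$, $\Delta a-o$. Thus $M=\max_L\Delta L\leq|z-z'|$. We first show that
\begin{equation}\label{slack}
L(Gz)-L(Gz')\leq M-\tfrac14\mu S .
\end{equation}
For $L=b$, the left side is $(1-k)\Delta b+k\Delta a$ with $k\in[\mu/2,2\mu]$. For $L=a\pm\gamma u_i$, \eqref{der} gives
\[
\gamma|\Delta G_{u_i}|\leq(1-4\mu)\,o+\gamma\Big(4\mu+\frac1{H\sqrt\alpha}\Big)|\Delta v|\leq(1-4\mu)\,o+\frac\mu4|\Delta v| .
\]
So the left side is at most $(1-k)\Delta a+k\Delta b+(1-4\mu)o$ with $k\in[\mu/4,9\mu/4]$. In both cases we have a convex combination of the three numbers with all weights at least $\mu/4$. This proves \eqref{slack}.

Next, $\Delta t$ lies between $\Delta a$ and $\Delta b$, so both $\Delta t$ and $\Delta a$ belong to $[M-S,M]$. Also $|\Delta h_j-\Delta a|\leq o/(\gamma\nu)\leq S/(2\gamma\nu)$. Hence $|\Delta h_j-\Delta t|\leq\Lambda S$ with $\Lambda=H^8/\sqrt\alpha$. Since $\Delta t-\ell\in\alpha\ZZ$, either $\Delta t=\ell$ or
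\[
|\Delta t-\ell|\leq\Lambda S+\tfrac58\alpha\leq\Lambda S+\tfrac58|\Delta t-\ell| .
\]
In both cases $|M-\ell|\leq3\Lambda S$. By \eqref{spread} we also have $|M-\ell|\leq3H^5$. Therefore $\eta(M-\ell)^2\leq9\eta\Lambda H^5S\leq\mu S/4$, and \eqref{slack} and \eqref{tangent} yield
\[
D_\ell\big(L(Gz)-L(Gz')\big)\leq D(M)+D'(\ell)\big(\eta(M-\ell)^2-\tfrac14\mu S\big)\leq D(M).\qedhere
\]
\end{proof}

\subsection{Embedding in the cube}
We wrap the clock around a circle. Let $P=\alpha\lceil4H/(\alpha\eta)\rceil$ and
\[
\rho(z,z')=\min_{k\in\ZZ}|z-z'-kP\mathbf e|,\qquad\varrho=D(\rho).
\]
If $|z-z'|\leq3P/4$ then $\rho(z,z')\geq\min(|z-z'|,P/4)$, so that
\begin{equation}\label{wrap}
\varrho(z,z')\geq D(|z-z'|)-e^{-H}.
\end{equation}

The coordinates of $\RR^d$ are indexed by $\iota=(L,j,k,\ell)$, with $L\in\mathcal L$, $j\leq3$, $k\in\ZZ\cap[0,4P/\alpha)$ and $\ell\in\alpha\ZZ\cap[-3H^5,P]$. The coordinate $\iota$ is placed in the block of $L$. Thus $d\leq C(P/\alpha)^2\leq\alpha^{-3}H^{39}$. With $A_{j,k}=\{z\in Z:|h_j(z)-k\alpha/4|\leq\alpha/8\}$, define
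\[
y_\iota(z)=\inf_{z''\in A_{j,k}}\big\{D'(\ell)\,[L(Gz'')-k\alpha/4]+\varrho(z,z'')\big\}.
\]
This function is $1$-Lipschitz for $\varrho$, and $|y_\iota|\leq2$ by \eqref{spread}. Along a schedule, define $\hat x_n\in[-2,2]^d$ by $\hat x_0=0$ and
\[
\hat x_{n,\iota}=\begin{cases}(1-\alpha)\hat x_{n-1,\iota}+\alpha y_\iota(z_{n-1})&\text{if $\iota$ is in the block $\xi_n$,}\\ \hat x_{n-1,\iota}&\text{otherwise.}\end{cases}
\]

Let $K=\lceil4H/\alpha\rceil$. A history $(\xi_1,\dots,\xi_n)$ with $n\geq K$ is \emph{good} if
\begin{itemize}
\item[(B1)] $z_i\in Z$ and $|w_i-w_{n-K}|\leq\frac14$ for $n-K\leq i\leq n$;
\item[(B2)] each block is chosen at least $H/\alpha$ times in the last $K$ steps.
\end{itemize}

\begin{lemma}\label{lem:goodhist}
With probability at least $1-1/N$, the history is good at all times $K\leq n\leq K+N+1$.
\end{lemma}

The proof is in Appendix~\ref{app:block}.

\begin{lemma}\label{lem:sep2}
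For any two good histories, of lengths $n$ and $n'$,
\[
\|\hat x_n-\hat x'_{n'}\|\geq\varrho(z_n,z'_{n'})-8e^{-H}.
\]
\end{lemma}

\begin{proof}
The supports of the three $\chi_j$, in the variable $w$, are separated by gaps of length $1$. By (B1), each history meets at most one of them during its last $K$ steps. So there is a $j$ such that $h_j$ is constant over the last $K$ steps of \emph{both} histories.

Translating a trajectory by a multiple of $P\mathbf e$ does not change the values of the $y_\iota$. After such translations, and possibly exchanging the histories, we may assume that
\[
\rho:=\rho(z_n,z'_{n'})=L(z_n)-L(z'_{n'})\qquad\text{and}\qquad z'_{n'}\in A_{j,k}
\]
for some $L$ and some $k\in[0,4P/\alpha)$. By \eqref{spread}, $\rho\leq P/2+2H^5$. Let $\ell\in\alpha\ZZ$ be nearest to $h_j(z_n)-k\alpha/4$. Then $|\ell-\rho|\leq3H^5$, so $\iota=(L,j,k,\ell)$ is an index. Put $p=D'(\ell)$ and $q=D_\ell(0)\in[0,1]$.

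In its last $K$ steps the second trajectory stays in $A_{j,k}$. Hence
\[
y_\iota(z_i')\leq p\,[L(Gz_i')-k\alpha/4].
\]
For a state $z_i$ in the last $K$ steps of the first trajectory and any $z''\in A_{j,k}$, we have $|h_j(z_i)-h_j(z'')-\ell|\leq\frac58\alpha$ and $|z_i-z''|\leq|\ell|+3H^5\leq3P/4$. So Lemma~\ref{lem:key} and \eqref{wrap} give
\[
y_\iota(z_i)\geq p\,[L(Gz_i)-k\alpha/4]+q-e^{-H}.
\]

The quantity $L(z_i)$ is updated at the same steps as $\hat x_{i,\iota}$, by the same averaging, with target $L(Gz_{i-1})$. Consider the difference $\hat x_{i,\iota}-p[L(z_i)-k\alpha/4]$. At the start of the last $K$ steps its absolute value is at most $3$ in both histories, by \eqref{spread} and $p|\ell|\leq1/e$. By (B2), this initial value has weight at most $e^{-H}$ at the end. So the final difference is at least $q-5e^{-H}$ in the first history and at most $3e^{-H}$ in the second. Subtracting,
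\[
\hat x_{n,\iota}-\hat x'_{n',\iota}\geq q+p\rho-8e^{-H}=D_\ell(\rho)-8e^{-H}\geq D(\rho)-8e^{-H}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:block}}
Define
\[
(Tx)_\iota=\min\Big\{2,\ \inf\big[y_\iota(z'_{n'})+\|x-\hat x'_{n'}\|\big]\Big\},
\]
where the infimum runs over all good histories. This map is nonexpansive with values in $[-2,2]^d$. By Lemma~\ref{lem:sep2} and the Lipschitz property of $y_\iota$, every good history satisfies
\begin{equation}\label{almost}
y_\iota(z_n)-8e^{-H}\leq(T\hat x_n)_\iota\leq y_\iota(z_n).
\end{equation}

Fix $\xi_1,\dots,\xi_K$ so that the event in Lemma~\ref{lem:goodhist} has conditional probability at least $1-1/N$. Run \eqref{rkm} from $x_0=\hat x_K$ with the schedule $\xi_{K+1},\xi_{K+2},\dots$ On that event, \eqref{almost} and induction give $\|x_n-\hat x_{K+n}\|\leq8ne^{-H}$ for $n\leq N+1$. By \eqref{clock}, consecutive states satisfy $\rho(z_{i+1},z_i)\geq\alpha$. Using Lemma~\ref{lem:sep2} once more, for $n\leq N$ we get
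\[
\alpha\|x_n-Tx_n\|\geq\|x_{n+1}-x_n\|\geq D(\alpha)-24(N+1)e^{-H}\geq\tfrac12\alpha\eta ,
\]
because $H\geq C\ln(N/\alpha)$. After rescaling to $[0,1]^d$, the residual is at least $\eta/8\geq\sqrt\alpha H^{-19}$. \qed

\section{Some comments on the Euclidean case and on games}\label{sec:comments}

If $T$ is nonexpansive for the Euclidean norm, the usual expansion of the square gives
\[
\EE\|x_n-x^*\|_2^2\leq\EE\|x_{n-1}-x^*\|_2^2-\frac{\alpha_n(1-\alpha_n)}m\,\EE\|r_{n-1}\|_2^2 .
\]
With $\alpha_n\equiv\frac12$, a uniformly chosen iterate then has residual $O(s^{-1/2})$. Together with Proposition~\ref{prop:cyclic}, this shows that the slowdown needs both the random order and the non-Euclidean norm.

\begin{remark}\rm
Theorem~\ref{thm:block} persists, in dimension $2d$, for Shapley operators of finite deterministic zero-sum games. Let $\mathcal X$ consist of a fixed point of $T$ and all points reachable in at most $N$ steps. For $w$ indexed by the pairs $(\iota,\sigma)$ with $\sigma=\pm1$, put
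\[
(\widetilde Tw)_{\iota,\sigma}=\min_{x\in\mathcal X}\ \max_{\iota',\sigma'}\ \big\{\sigma(Tx)_\iota-\sigma'x_{\iota'}+w_{\iota',\sigma'}\big\}.
\]
This is a Shapley operator, and $\widetilde T(x,-x)=(Tx,-Tx)$ for $x\in\mathcal X$. Placing $(\iota,\pm1)$ in the block of $\iota$ reproduces the same residuals. The number of actions is very large, so the bound is exponential in the number of states and not in the size of the game.
\end{remark}

\begin{remark}\rm
We have not optimized the powers of $H$. Two questions remain open. The first is whether the exponential lower bound holds for single coordinates, for which Theorem~\ref{thm:single} gives only the exponent $\frac14$. The second is whether either lower bound holds for the convex Bellman operators of Markov decision processes, since our maps use both minima and maxima.
\end{remark}

\appendix

\section{Proof of Lemma \ref{lem:goodrun}}\label{app:single}

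Each property concerns at most $s^C$ objects, with $C$ independent of $M$. Since $H=\ln^2s$, failure probabilities of order $s^Ce^{-H}$ are negligible.

\smallskip
\noindent\underline{\em Property} (A1).
The expression in (A1) is a martingale. Its jumps are at most $4\alpha(\tau)/M$ and occur at rate $M/\alpha(\tau)$. By Doob's inequality it exceeds $\delta$ in absolute value with probability at most $16(s+1+H^2)/(M\delta^2)$. A large enough power $M$ of $s$ makes the union bound $o(1)$.

\smallskip
\noindent\underline{\em Property} (A2).
Omit the index $i$. Put $t_1=t_*-H^2$ and $f_*(\tau)=f(t_*)+p(\tau-t_*)$. Since $f'(\tau)=\eta e^{-2\eta|\tau-\bar t|}$, we have $|f-f_*|\leq3p\eta H^4$ on $[t_1,t_*]$. The error $E=X-f_*-pW$ is constant between rings, and at a ring it becomes $(1-\alpha\nu)E+\alpha\nu(f-f_*)$. Hence
\[
|E(\tau)|\leq3p\eta H^4+\zeta(\tau),\qquad\zeta(\tau)=2\prod_{\text{rings }\sigma\in(t_1,\tau]}(1-\nu\alpha(\sigma)),
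\]
and $\EE\zeta(\tau)=2e^{-\nu(\tau-t_1)}$.

The function $\bar F=f_*-pu$ solves $\dot{\bar F}=-\nu\bar F+\nu\min(f_*,f_*+pW)+p$. The pool $F$ solves the same equation with $\min(f,X)$, up to the martingale in (A1). Variation of constants gives
\[
|F(\tau)-\bar F(\tau)|\leq3p\eta H^4+2\delta+2e^{-\nu(\tau-t_1)}+\int_{t_1}^\tau\nu e^{-\nu(\tau-\sigma)}\zeta(\sigma)\,d\sigma .
\]
On $[t_*-H,t_*]$ the sum of the last two terms is at most $e$ times its value at $t_*$, whose expectation is $2(1+H)e^{-H}$. By Markov's inequality this sum is at most $\delta$, except with negligible probability. The total error is then at most $\beta$. The argument for $S$ is the same.

\smallskip
\noindent\underline{\em Property} (A3).
Equation \eqref{ideal} reads
\[
dW=-\nu W\,d\tau+(1-\nu W)(\alpha\,dN-d\tau),
\]
so $\EE W=0$ at all times. Since $v-u$ is a linear filter of $W$, we get $\EE u=\EE v$. The indices use independent clocks and $|u-v|\leq H^2$, so Hoeffding's inequality with $J\geq\delta^{-3}$ gives (A3).

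\smallskip
\noindent\underline{\em Property} (A4).
Let $\alpha_*=\alpha(t_*)$, so that $\alpha_*\leq\alpha(\tau)\leq2\alpha_*$ on $[t_1,t_*]$. We have
\[
\tfrac d{d\tau}\EE W^2=-2\nu\,\EE W^2+\alpha(1+\nu^2\EE W^2)\leq-\nu\,\EE W^2+2\alpha_*,
\]
whence $\EE W^2\leq2\alpha_*H$. For $y\in[-3,0]$ put $V(y)=W(t_*+Hy)/\sqrt{\alpha_*H}$. Then $\EE V^2\leq2$ and
\[
dV=-V\,dy+d\mathcal M-\sqrt{\alpha_*/H}\;V\,d\mathcal M .
\]
Here $\mathcal M$ is a centered process with independent increments, independent of $V(-3)$. Its variance rate lies in $[1,2]$ and its jumps are at most $2/\sqrt H$. The last term tends to $0$ uniformly in $L^2$ as $H\to\infty$.

Take any sequence of such processes with $H\to\infty$. By the functional central limit theorem, a subsequence converges in law to a solution of $dV=-V\,dy+dB$. The process $B$ is a Brownian motion with a deterministic variance rate in $[1,2]$, independent of $V(-3)$. Such a limit gives positive probability to the open event
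\[
\sup_{[-3,-2]}V<-1,\qquad\inf_{[-1,0]}V>0 .
\]
By the portmanteau theorem and a contradiction argument, this event has probability at least some absolute $2c_0>0$ for all large $H$. On it, $W^-=0$ throughout $[t_*-H,t_*]$ and $u(t_*)\geq(e^{-2}-e^{-3})\sqrt{\alpha_*H}\geq e^{-3}\sqrt{\alpha_*H}$. So the index is $u$-free. The event with opposite signs makes it $v$-free. Hoeffding's inequality over the $J$ independent indices gives (A4). \qed

\section{Proof of Lemma \ref{lem:goodhist}}\label{app:block}

Let $N'=K+N+1$ and $J=\lceil H^2/\alpha\rceil\geq K$. Write $\Sigma_{i,i'}=\frac{\sqrt\alpha}H\sum_{i<l\leq i'}\xi_l$. Consider the following events, for indices up to $N'$.
\begin{itemize}\setlength\itemsep{0.3em}
\item[(i)] $|w_n|\leq H^{3/2}$ for all $n$.
\item[(ii)] $|\Sigma_{i,i'}|\leq\frac18$ whenever $0\leq i'-i\leq K$.
\item[(iii)] For each $j$, among any $H$ consecutive periods $(i,i+J]$ there is one with $\dist(w_i+\Sigma_{i,i+J},\,3j+9\ZZ)\leq\frac18$.
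\end{itemize}
By \eqref{clock}, $w_n$ is a Rademacher sum with variance at most $\alpha/(H^2\beta)\leq2H^2$. The variances in (ii) are at most $5/H$. So by Hoeffding's inequality each inequality in (i) and (ii) fails with probability at most $2e^{-cH}$. In (iii), $\Sigma_{i,i+J}$ is independent of the past, has variance in $[1,2]$, and has at least $H^2$ terms. By the Berry--Esseen theorem each period succeeds with conditional probability at least $c$. Altogether, (i)--(iii) fail with probability at most $CN'^2e^{-cH}$, which is at most $1/N$ when the constant in Theorem~\ref{thm:block} is large enough.

Assume (i)--(iii). From (i) we get $|\tanh(\mu v_n/2)|\leq H^{-3/2}$, hence $|v_n|\leq1/(2\mu)$. So \eqref{der} applies at every step, and induction gives $u_j\leq2/\nu$. From (i) and \eqref{clock} we also get
\[
|w_{i'}-w_i-\Sigma_{i,i'}|\leq\beta JH^{3/2}\leq2H^{-1/2}\leq\tfrac18\qquad(0\leq i'-i\leq J).
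\]
With (ii), this shows that $w$ moves by at most $\frac14$ in $K$ steps. Also by (ii), each block is chosen at least $\frac12\big(K-H/(8\sqrt\alpha)\big)\geq H/\alpha$ times in any $K$ consecutive steps. This gives (B2) and the second part of (B1).

It remains to show that $u_j\geq1$ at every time $n\leq N'$. Each step multiplies $u_j$ by at least $e^{-3\alpha\nu}$. Over $HJ+K\leq3H^3/\alpha$ steps the total factor is at least $e^{-72/H}\geq\frac12$. Since $u_j$ starts at $2$, this settles the case $n\leq HJ+K$. For larger $n$, (iii) gives a time in $(n-K-HJ,\,n-K]$ at which $\dist(w,3j+9\ZZ)\leq\frac14$. During the next $K$ steps we have $\chi_j\geq\frac12$, and the block $+1$ is chosen at least $H/\alpha$ times. Each such step adds at least $\alpha/2$ to $u_j$. Hence $u_j\geq H/4\geq1$ at time $n$. \qed

\end{document}
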